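\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tail}{\operatorname{Tail}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{^{\mathsf T}}
\title{The Classical HOSVD Error Bound at the Cost of a Rank-Sized Sketch}
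\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated higher-order singular value decomposition (HOSVD) has squared error at most the sum of the tail energies of the unfoldings. For a tensor of order $d$, mode size $n$ and target rank $r$, existing methods that guarantee this bound take $O(n^{d+1})$ operations. Rank-sized sketches take $O(n^dr)$ operations but lose a factor in the bound. We show that this tradeoff is unnecessary. A deterministic algorithm attains the classical bound in $O(n^dr)$ operations on every tensor, with no extra factor, no additive term and no spectral gap assumption. It is numerically stable and extends to all tree formats, including tensor trains. The reason is that the classical bound counts some energy twice, and this energy pays for compressing each matrix slice to rank $2r$. We also determine how much linear information the bound requires. For fixed $d\ge3$ and $2\le r\le n/2$, two passes and $O(nr^{d-1})$ linear measurements suffice, and further passes cannot improve this order. A single pass needs all $n^d$ measurements. Computing even one exact HOSVD factor needs more than $n^d/8$, whatever the number of passes.
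\end{abstract}

\section{Introduction}\label{sec:intro}

The truncated HOSVD~\cite{DLMV} and its sequential variant STHOSVD~\cite{VVM} are the reference methods for Tucker approximation. For a tensor $\A$ with unfoldings $A_j$ and target ranks $r_j$, both return an approximation with
\begin{equation}\label{eq:intro}
 \norm{\A-\widehat\A}_F^2\le\sum_{j=1}^d\sum_{i>r_j}\sigma_i(A_j)^2 .
\end{equation}
Their quasi-optimality and the usual rules for choosing ranks rest on this inequality, and TT-SVD~\cite{Ose} and the hierarchical SVD~\cite{Gra} satisfy its analogues. If all mode sizes are $n$ and all ranks are $r$, the SVDs behind~\eqref{eq:intro} cost $O(n^{d+1})$ operations, whereas forming the core from given factors costs only $O(n^dr)$. Our goal is to obtain~\eqref{eq:intro} at the latter cost.

Sketching reaches that cost with a weaker bound. Randomized HOSVD with oversampling $p$ multiplies the right side of~\eqref{eq:intro} by $1+r/(p-1)$ in expectation~\cite{HMT,MSK}. The guarantees for two-stage, streaming and Nystr\"om methods also contain factors above one~\cite{MLB,SGLTU,HINRS,BR}, as do those for randomized tensor trains~\cite{CDF}; see~\cite{EKN} for a recent survey. On a single unfolding the loss is inherent. Zhang et al.~\cite{Zhang} proved that relative error $\varepsilon$ requires $\Omega(\min\{n,r\varepsilon^{-1/3}\})$ matrix--vector products, matching the Krylov method of~\cite{BCW} up to logarithms. Chen and Yang~\cite{CY} avoid the loss by using a sketch as a preconditioner and recovering the dominant subspaces themselves. They retain~\eqref{eq:intro} up to a threshold term and report large speedups, but their operation count is still $O(n^{d+1})$.

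Does~\eqref{eq:intro} really require the dominant subspaces? Energy that is discarded in two modes appears twice on its right side and once on its left. If this \emph{overlap} is large, there is room for inexact factors. If it is small, the matrix slices of the tensor are close to rank $2r$, even when the unfoldings have full rank and flat spectra, and they can be compressed cheaply with little loss. We show that the overlap always covers the loss. The resulting method, \emph{sliced STHOSVD}, applies Frequent Directions~\cite{Lib,GLPW} to each slice separately. It is deterministic and attains~\eqref{eq:intro} in $O(n^dr)$ operations (Theorem~\ref{thm:main}). To our knowledge, it is the first algorithm of this cost that guarantees~\eqref{eq:intro}. Table~\ref{tab:compare} gives a comparison. The same theorem covers every tree format. In floating point with unit roundoff $u$, the bound on the error norm grows by only $O(u)\norm{\A}_F$ (Appendix~\ref{app:round}).

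\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Method & Factor in~\eqref{eq:intro} & Operations\\
\midrule
HOSVD and STHOSVD~\cite{DLMV,VVM} & $1$ & $O(n^{d+1})$\\
Randomized preconditioning, negligible threshold~\cite{CY} & $1$ & $O(n^{d+1})$\\
Range finder or Frequent Directions on unfoldings~\cite{MSK,GLPW} & $1+\varepsilon$ & $O(n^dr/\varepsilon)$\\
Krylov method on unfoldings~\cite{BCW} & $1+\varepsilon$ & $\widetilde O(n^dr/\varepsilon^{1/3})$\\
This paper & $1$ & $O(n^dr)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for a dense tensor of fixed order $d$, mode size $n$ and rank $r$. All operation counts in this paper use conventional matrix multiplication and charge $O(ab\min\{a,b\})$ for an $a\times b$ SVD.}
\label{tab:compare}
\end{table}

We then turn to tensors that are accessible only through linear measurements, as happens with streamed updates or distributed sums. For fixed $d\ge3$, $2\le r\le n/2$ and success probability $2/3$, the number of measurements needed to attain~\eqref{eq:intro} is
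\[
 n^d\quad\text{with one pass},\qquad\qquad
 \Theta(nr^{d-1})\quad\text{with two or more passes};
\]
see Theorems~\ref{thm:twopass} and~\ref{thm:lower}. The two-pass algorithm also takes $O(n^dr)$ operations. Thus every one-pass linear sketch that compresses the tensor must give up the classical bound, and one further pass restores it. In contrast, an exact dominant subspace of one unfolding needs more than $n^d/8$ measurements under arbitrary adaptivity.

These results concern the guarantee~\eqref{eq:intro}. On a particular tensor, our error and that of classical HOSVD both lie below the bound, and either may be the smaller. The paper is theoretical, and we make no claims about measured running times.

Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:tensor} gives the sequential algorithm and the two reconstruction theorems. Sect.~\ref{sec:slice} analyzes slice compression, Sect.~\ref{sec:twopass} constructs the two-pass sketch, and Sect.~\ref{sec:lower} proves the lower bounds. Sect.~\ref{sec:concl} concludes.

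\section{Preliminaries}\label{sec:prelim}

\subsection{Tree formats and the tail-energy bound}

From now on $\norm{\cdot}$ is the Frobenius norm, and $\tau_{r+1}^2(D)=\sum_{i>r}\sigma_i(D)^2$. Projectors are orthogonal unless called oblique, and $P^\perp=I-P$. When a matrix has rank below $r$, its leading $r$ left singular vectors are completed to an orthonormal set arbitrarily. For $\A\in\R^{n_1\times\cdots\times n_d}$ and $\alpha\subset\{1,\ldots,d\}$, let $A_\alpha$ be the unfolding whose rows are indexed by the modes in $\alpha$. Write $A_j=A_{\{j\}}$, and let $\times_j$ be the mode-$j$ product.

A \emph{tree format} is a list $\alpha_1,\ldots,\alpha_q$ of distinct nonempty proper subsets of $\{1,\ldots,d\}$ such that, for $i<j$, either $\alpha_i\subset\alpha_j$ or $\alpha_i\cap\alpha_j=\emptyset$. Given ranks $r_j\ge1$, one seeks $\widehat\A$ with $\operatorname{rank}\widehat A_{\alpha_j}\le r_j$ for all $j$. Tucker has $\alpha_j=\{j\}$ and $q=d$. Tensor trains have $\alpha_j=\{1,\ldots,j\}$ and $q=d-1$. Hierarchical Tucker uses the nodes of a binary tree. In each case the \emph{classical bound} is
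\begin{equation}\label{eq:classical}
 \norm{\A-\widehat\A}^2\le\Tail(\A):=\sum_{j=1}^q\tau_{r_j+1}^2(A_{\alpha_j}).
\end{equation}

Sequential truncation starts from $\A^{(0)}=\A$. Step $j$ merges the modes of $\A^{(j-1)}$ that descend from $\alpha_j$ into one mode, of size $a_j$. It chooses an orthonormal $U_j$ with $\min\{a_j,r_j\}$ columns and applies $U_j\T$ to that mode to obtain $\A^{(j)}$. Applying $U_q,\ldots,U_1$ to $\A^{(q)}$ gives $\widehat\A$. For $k>j$, the matrix $U_j$ acts on only one side of the unfolding at $\alpha_k$. Hence $\widehat\A$ has the required ranks, and
\begin{equation}\label{eq:mono}
 \tau_{r_k+1}\bigl(A^{(j)}_{\alpha_k}\bigr)\le\tau_{r_k+1}\bigl(A^{(j-1)}_{\alpha_k}\bigr),\qquad k>j.
\end{equation}
Pythagoras' theorem, applied at each step as in~\cite{VVM}, gives
\begin{equation}\label{eq:losses}
 \norm{\A-\widehat\A}^2=\sum_{j=1}^q\eta_j^2,\qquad
 \eta_j=\norm{(I-U_jU_j\T)A^{(j-1)}_{\alpha_j}}.
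\end{equation}
Both facts hold for arbitrary orthonormal factors.

\subsection{Random sketches}

If $G$ is a $k\times p$ standard Gaussian matrix and $p\ge k+2$, then
\begin{equation}\label{eq:wishart}
 \E(GG\T)^{-1}=\frac{I}{p-k-1}\quad\text{(real)},\qquad
 \E(GG^*)^{-1}=\frac{I}{p-k}\quad\text{(complex)}.
\end{equation}
These are the inverse Wishart means; standard complex entries are circular with $\E|g|^2=1$.

A CountSketch $S$ with $s$ rows has independent columns, each with one random sign in a uniformly random position~\cite{Woo}. The estimator $x\T S\T Sy$ of $x\T y$ is unbiased. Its variance is $s^{-1}\sum_{i\ne k}(x_i^2y_k^2+x_iy_ix_ky_k)\le2\norm x^2\norm y^2/s$. Summing over pairs of columns gives
\begin{equation}\label{eq:count}
 \E\norm{X\T(S\T S-I)Y}^2\le\frac2s\norm X^2\norm Y^2
\end{equation}
for fixed matrices $X,Y$.

A \emph{measurement} of $\A$ is its inner product with a real tensor chosen by the algorithm. A \emph{pass} is a batch of measurements, all chosen before any value in the batch is seen. Algorithms may be randomized and are assumed measurable.

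\section{HOSVDs with the Classical Bound}\label{sec:tensor}

\subsection{From modewise accuracy to overlap}

We first quantify the overlap in the Tucker format with all ranks equal to $r$. Projectors $P_1,\ldots,P_d$ split $\A$ into mutually orthogonal blocks
\begin{equation}\label{eq:blocks}
 \A=\sum_{J\subseteq\{1,\ldots,d\}}\A_{[J]},\qquad
 \A_{[J]}=\A\times_{j\in J}P_j^\perp\times_{j\notin J}P_j .
\end{equation}
We call $J$ the \emph{pattern} of the block. Define
\begin{equation}\label{eq:omega}
 \rho_{jk}^2=\min_{V,V'}\norm{\A\times_jV^\perp\times_kV'^\perp}^2,\qquad
 \omega^2=\frac2d\sum_{j<k}\rho_{jk}^2,
\end{equation}
where $V,V'$ range over projectors of rank at most $r$.

\begin{lemma}\label{lem:overlap}
For all projectors $P_1,\ldots,P_d$ of rank at most $r$,
\[
 \norm{\A-\A\times_1P_1\cdots\times_dP_d}^2\le\sum_{j=1}^d\norm{P_j^\perp A_j}^2-\omega^2 .
\]
\end{lemma}

\begin{proof}
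A block with $|J|=p\ge1$ is counted once on the left and $p$ times in the sum on the right. Moreover, $p-1\ge\frac2d\binom p2$, and
\[
 \sum_J\binom{|J|}2\norm{\A_{[J]}}^2=\sum_{j<k}\norm{\A\times_jP_j^\perp\times_kP_k^\perp}^2\ge\sum_{j<k}\rho_{jk}^2 .\qedhere
\]
\end{proof}

It therefore suffices to find factors whose total excess over the tail energies is at most $\omega^2$. A small relative error does not give this, because $\omega$ can vanish while $\Tail(\A)$ is large. This happens, for example, when every unfolding but the first has rank $r$. The first factor must then be exact, although $A_1$ may have rank $\min\{n,r^{d-1}\}$ and arbitrarily small gaps. Both of our algorithms make errors that scale with the overlap itself.

\subsection{Sliced STHOSVD}

Algorithm~\ref{alg:main} pairs each truncation with the next one. For $j<q$, let $\beta_j=\alpha_{j+1}$ if this set is disjoint from $\alpha_j$, and let $\beta_j$ be the complement of $\alpha_{j+1}$ otherwise. Then $\beta_j$ is disjoint from $\alpha_j$, and the unfoldings at $\beta_j$ and $\alpha_{j+1}$ have the same singular values. For Tucker, $\beta_j=\{j+1\}$.

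\begin{algorithm}[htbp]
\caption{Sliced STHOSVD for a tree format}\label{alg:main}
\begin{algorithmic}[1]
\Require $\A$, a tree format $\alpha_1,\ldots,\alpha_q$, and ranks $r_1,\ldots,r_q$.
\Ensure Factors $U_1,\ldots,U_q$ and core $\A^{(q)}$.
\State $\A^{(0)}=\A$.
\For{$j=1,\ldots,q$}
 \If{$a_j\le r_j$}
  \State $U_j=I$.
 \ElsIf{$j<q$}
  \State View $\A^{(j-1)}$ as an $a_j\times b_j\times c_j$ tensor with mode groups $\alpha_j$, $\beta_j$ and the rest.
  \State Obtain $U_j$ from Algorithm~\ref{alg:slice} with ranks $(r_j,r_{j+1})$.
 \Else
  \State Take the leading $r_q$ left singular vectors of $A^{(q-1)}_{\alpha_q}$ as $U_q$.
 \EndIf
 \State Apply $U_j\T$ to the merged mode $\alpha_j$ to obtain $\A^{(j)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost.}
Let $r=\max_jr_j$, and let $N_j=a_jb_jc_j$ be the size of $\A^{(j-1)}$. Steps with $U_j=I$ need no arithmetic. By~\eqref{eq:cost}, any other step $j<q$ costs
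\[
 O(rN_j+ra_j^2c_j).
\]
For Tucker with $n_1\le\cdots\le n_d$, we have $a_j\le b_j$. The total is then $O(r\sum_{j<d}N_j)$ plus one SVD of size $n_d\times(r_1\cdots r_{d-1})$. If all $n_j=n\ge2r$, the $N_j$ decrease geometrically and the last SVD costs $O(n^2r^{d-1})$, so the total is $O(n^dr)$. For tensor trains with mode size $n\ge2$ and all ranks equal to $r$, we have $a_j\le rn$ and $c_j=n$, and the sizes at the nontrivial steps sum to at most $3n^d$. The total is $O(n^dr+dn^3r^3)$.

\subsection{Error bounds}

\begin{theorem}[Sliced STHOSVD]\label{thm:main}
For every tensor, tree format and choice of ranks, the output of Algorithm~\ref{alg:main} satisfies, in exact arithmetic,
\[
 \norm{\A-\widehat\A}^2\le\sum_{j=1}^q\tau_{r_j+1}^2(A_{\alpha_j}).
\]
For the Tucker format with mode size $n$ and ranks at most $r\le n/2$, the algorithm takes $O(n^dr)$ operations, with a constant independent of $d$.
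\end{theorem}

\begin{proof}
With $\eta_i$ as in~\eqref{eq:losses}, define
\begin{equation}\label{eq:potential}
 \Lambda_j^2=\sum_{i\le j}\eta_i^2+\sum_{k>j}\tau_{r_k+1}^2\bigl(A^{(j)}_{\alpha_k}\bigr).
\end{equation}
Then $\Lambda_0^2=\Tail(\A)$ and $\Lambda_q=\norm{\A-\widehat\A}$. Suppose that step $j$ calls Algorithm~\ref{alg:slice}. Theorem~\ref{thm:step} gives
\[
 \eta_j^2+\tau_{r_{j+1}+1}^2\bigl(A^{(j)}_{\alpha_{j+1}}\bigr)
 \le\tau_{r_j+1}^2\bigl(A^{(j-1)}_{\alpha_j}\bigr)+\tau_{r_{j+1}+1}^2\bigl(A^{(j-1)}_{\alpha_{j+1}}\bigr).
\]
The terms with $k>j+1$ do not increase, by~\eqref{eq:mono}, so $\Lambda_j\le\Lambda_{j-1}$. In every other step, $\eta_j=\tau_{r_j+1}(A^{(j-1)}_{\alpha_j})$, and~\eqref{eq:mono} gives the same conclusion. Thus $\Lambda_q\le\Lambda_0$. The cost was computed above.
\end{proof}

Algorithm~\ref{alg:main} reads individual entries and processes them nonlinearly. The next theorem shows that a small amount of linear information is also enough. The notation $O_d$ hides factors depending only on $d$.

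\begin{theorem}[Two-pass HOSVD]\label{thm:twopass}
Consider the Tucker format with $d\ge3$, mode size $n$ and rank $r\le n$, and let $0<\delta<1$. Algorithm~\ref{alg:two} makes two passes with $O_d(nr^{d-1}+nr/\delta^2+r^d/\delta)$ measurements and takes $O_d(n^dr+n^2r/\delta^2+r^d/\delta)$ operations. For every $\A$, in exact arithmetic,
\[
 \Pr\bigl\{\norm{\A-\widehat\A}^2\le\Tail(\A)\bigr\}\ge1-\delta,
 \qquad
 \E\norm{\A-\widehat\A}^2\le\Tail(\A)-(1-\delta)\omega^2 .
\]
\end{theorem}

\begin{proof}
For the returned factors $U_j$ and core $\mathcal G$, define the nonnegative quantities
\begin{equation}\label{eq:excess}
 e_0=\norm{\mathcal G-\A\times_1U_1\T\cdots\times_dU_d\T}^2,\qquad
 e_j=\norm{(I-U_jU_j\T)A_j}^2-\tau_{r+1}^2(A_j).
\end{equation}
The core error is orthogonal to the projection error. Lemma~\ref{lem:overlap} therefore gives
\[
 \norm{\A-\widehat\A}^2\le\Tail(\A)-\omega^2+\sum_{j=0}^de_j .
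\]
Theorem~\ref{thm:excess} shows that $\E\sum_{j=0}^de_j\le\delta\omega^2$, which proves the bound in expectation. Markov's inequality gives the probability bound if $\omega>0$. If $\omega=0$, all $e_j$ vanish almost surely. Measurements and operations are counted in Sect.~\ref{sec:twoalg}.
\end{proof}

\section{Computing a Factor from Compressed Slices}\label{sec:slice}

We now consider one step of Algorithm~\ref{alg:main}. Let $\mathcal T\in\R^{a\times b\times c}$ have slices $T_1,\ldots,T_c\in\R^{a\times b}$. Its first two unfoldings are $T_{(1)}=[T_1,\ldots,T_c]$ and $T_{(2)}=[T_1\T,\ldots,T_c\T]$. Their target ranks are $r<a$ and $r'$.

\subsection{Compressing the slices}

Algorithm~\ref{alg:slice} replaces each slice by at most $\ell=r+r'$ columns and takes an SVD of what remains. Its inner loop is the blocked Frequent Directions iteration~\cite[Sect.~3]{GLPW}.

\begin{algorithm}[htbp]
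\caption{One factor from compressed slices}\label{alg:slice}
\begin{algorithmic}[1]
\Require Slices $T_1,\ldots,T_c\in\R^{a\times b}$ and ranks $(r,r')$.
\Ensure Orthonormal $U\in\R^{a\times r}$.
\State $\ell=r+r'$.
\For{$i=1,\ldots,c$}
 \State Let $B_i$ be empty, and split $T_i$ into $\lceil b/\ell\rceil$ blocks of at most $\ell$ columns.
 \For{each block $Y$}
  \State Compute the singular values $\sigma_k$ and left singular vectors $x_k$ of $C=[B_i,Y]$.
  \State Set $\sigma_\ell=0$ if $C$ has fewer than $\ell$ singular values.
  \State Replace $B_i$ by the matrix with columns $\sqrt{(\sigma_k-\sigma_\ell)(\sigma_k+\sigma_\ell)}\,x_k$, $k\le\ell$.
 \EndFor
\EndFor
\State \Return the leading $r$ left singular vectors $U$ of $B=[B_1,\ldots,B_c]$.
\end{algorithmic}
\end{algorithm}

Each update subtracts $\sum_k\min\{\sigma_k^2,\sigma_\ell^2\}x_kx_k\T$ from $CC\T$. This matrix lies between $0$ and $\sigma_\ell^2I$, and its trace is at least $\ell\sigma_\ell^2$. Let $\Delta_i$ be the sum of the values $\sigma_\ell^2$ over the updates for slice $i$. Adding the updates gives the invariants of~\cite{GLPW}:
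\begin{equation}\label{eq:fd}
 T_iT_i\T=B_iB_i\T+D_i,\qquad 0\preceq D_i\preceq\Delta_iI,\qquad\tr D_i\ge\ell\Delta_i .
\end{equation}

\paragraph{Stability.}
The algorithm forms no Gram matrix and inverts no singular value, so it needs no numerical threshold. Proposition~\ref{prop:round} bounds the effect of rounding independently of the condition numbers of the unfoldings.

\paragraph{Computational cost.}
Each slice needs $\lceil b/\ell\rceil$ SVDs with at most $\min\{2\ell,b\}$ columns, which cost $O(ab\ell)$ together. The matrix $B$ has at most $\ell c$ columns. Including the subsequent product $U\T T_{(1)}$, the total is
\begin{equation}\label{eq:cost}
 O(\ell abc+\ell a^2c).
\end{equation}
The slices can be processed in parallel.

\paragraph{Relation to earlier compression methods.}
Frequent Directions applied to the whole unfolding guarantees the factor $1+r/(\ell-r)$~\cite[Theorem~1.2]{GLPW}. Its distributed version also sketches blocks separately, but then merges the sketches by further shrinking. We keep them unmerged, since merging can lose information even when the overlap is zero. Compressing slices before a Tucker computation is an idea of Jang and Kang~\cite{JK}, whose D-Tucker method uses randomized SVDs of the slices to accelerate an alternating iteration. Our contribution is the inequality below, which charges the compression error to the tail energy of another mode.

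\subsection{Projection error}

\begin{theorem}\label{thm:step}
Suppose that $B_1,\ldots,B_c$ satisfy~\eqref{eq:fd} with $\ell=r+r'$. Let $U$ contain the leading $r$ left singular vectors of $B=[B_1,\ldots,B_c]$, and put $Q=UU\T$. Then
\begin{equation}\label{eq:step}
 \norm{Q^\perp T_{(1)}}^2+\tau_{r'+1}^2\bigl((\mathcal T\times_1U\T)_{(2)}\bigr)
 \le\tau_{r+1}^2(T_{(1)})+\tau_{r'+1}^2(T_{(2)}).
\end{equation}
\end{theorem}

The first term on the left can exceed its optimal value. The theorem says that the second tail energy then drops by at least as much.

\begin{proof}
Put $D=\sum_iD_i$ and $\Delta=\sum_i\Delta_i$, so that $T_{(1)}T_{(1)}\T=BB\T+D$. Let $Q_*$ be a best rank-$r$ left projector for $T_{(1)}$. Since $Q$ is optimal for $B$ and $D\preceq\Delta I$,
\begin{equation}\label{eq:loss}
 \norm{Q^\perp T_{(1)}}^2-\tau_{r+1}^2(T_{(1)})
 =\tr\bigl((Q_*-Q)(BB\T+D)\bigr)\le r\Delta-\tr(QD).
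\end{equation}

Next let $R$ be a best left projector of rank at most $r'$ for $T_{(2)}$. Using $R$ as a trial projector for the compressed tensor gives
\begin{equation}\label{eq:gain}
 \begin{aligned}
 \tau_{r'+1}^2(T_{(2)})-\tau_{r'+1}^2\bigl((\mathcal T\times_1U\T)_{(2)}\bigr)
 &\ge\sum_i\bigl(\norm{T_iR^\perp}^2-\norm{QT_iR^\perp}^2\bigr)\\
 &=\sum_i\norm{Q^\perp T_iR^\perp}^2 .
 \end{aligned}
\end{equation}
Let $P_i$ project onto $\range(Q)+\range(T_iR)$. Then $P_i-Q$ is a projector of rank at most $r'$, and $P_i^\perp T_i=P_i^\perp Q^\perp T_iR^\perp$. By~\eqref{eq:fd},
\begin{align*}
 \norm{Q^\perp T_iR^\perp}^2\ge\norm{P_i^\perp T_i}^2\ge\tr(P_i^\perp D_i)
 &=\tr D_i-\tr\bigl((P_i-Q)D_i\bigr)-\tr(QD_i)\\
 &\ge(\ell-r')\Delta_i-\tr(QD_i).
\end{align*}
Since $\ell-r'=r$, the right side of~\eqref{eq:gain} is at least $r\Delta-\tr(QD)$. This is the right side of~\eqref{eq:loss}, and~\eqref{eq:step} follows.
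\end{proof}

\section{A Two-Pass Sketch of Optimal Size}\label{sec:twopass}

This section uses the setting of Theorem~\ref{thm:twopass}. The first pass builds an auxiliary tensor $\widetilde\A$ with $\E\norm{\A-\widetilde\A}^2\le25d\,\omega^2$. Such accuracy is generally impossible for a tensor of multilinear rank $O_d(r)$. We instead let $\widetilde\A$ leave a small subspace in any one mode at a time. The second pass measures each $A_j$ exactly on the row space of $\widetilde A_j$ and sketches only the remainder.

\subsection{The two-pass algorithm}\label{sec:twoalg}

Set
\begin{equation}\label{eq:params}
 t=(d-1)(8r+2),\qquad s=\lceil10^4d^4r/\delta^2\rceil,\qquad s_0=\lceil100dr^d/\delta\rceil .
\end{equation}
These constants are chosen for short proofs. All random objects in Algorithm~\ref{alg:two} are drawn independently, and Kronecker products are ordered to match the unfoldings.

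\begin{algorithm}[htbp]
\caption{Two-pass HOSVD}\label{alg:two}
\begin{algorithmic}[1]
\Require Linear access to $\A\in\R^{n\times\cdots\times n}$, rank $r$, and failure probability $\delta$.
\Ensure Factors $U_j\in\R^{n\times r}$ and core $\mathcal G$.
\Statex \emph{First pass}
\State For $j<k$, let $M_{jk}\in\mathbb C^{n\times n}$ be the contraction of $\A$ with a standard complex Gaussian tensor over all modes other than $j,k$. Measure $Y_{jk}=M_{jk}\Omega_{jk}$ and $Y_{kj}=M_{jk}^*\Omega_{kj}$, with standard complex Gaussian $\Omega_{jk},\Omega_{kj}\in\mathbb C^{n\times(4r+1)}$.
\State Draw real standard Gaussian $\Psi_k\in\R^{(3t+1)\times n}$, and measure $\A\times_{k\ne j}\Psi_k$ for every $j$.
\Statex \emph{Between the passes}
\State Let $X_j$ be an orthonormal basis for the real and imaginary parts of the columns of all $Y_{jk}$, $k\ne j$. Put $P_j=X_jX_j\T$ and $\Pi_j=X_j(\Psi_jX_j)^\dagger\Psi_j$.
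\State Form $\widetilde\A=\sum_j\A\times_{k\ne j}\Pi_k-(d-1)\,\A\times_1\Pi_1\cdots\times_d\Pi_d$.
\State Put $K_j=\bigotimes_{k\ne j}X_k$. Let $L_j$ be an orthonormal basis for the row space of $\widetilde A_j(I-K_jK_j\T)$, and put $O_j=[K_j,L_j]$.
\Statex \emph{Second pass}
\State Draw CountSketches $S$ and $S_0$ with $s$ and $s_0$ rows.
\State Measure $B_j=[A_jO_j,\ A_j(I-O_jO_j\T)S\T]$ for every $j$, and measure $S_0\vect\A$.
\Statex \emph{Recovery}
\State Take the leading $r$ left singular vectors of $B_j$ as $U_j$.
\State Set $\vect\mathcal G=(\bigotimes_jU_j)\T\bigl(\vect\widetilde\A+S_0\T S_0\vect(\A-\widetilde\A)\bigr)$.
\end{algorithmic}
\end{algorithm}

Line~4 needs only the measurements in line~2, because $\Pi_k$ has $\Psi_k$ as its right factor. In every term of $\widetilde\A$, all modes but at most one lie in the ranges of the $P_k$. Thus the expansion~\eqref{eq:blocks} of $\widetilde\A$ has only patterns with $|J|\le1$. The matrix $\widetilde A_j(I-K_jK_j\T)$ consists of the patterns $\{k\}$ with $k\ne j$, so its columns lie in $\range(P_j)$. Since $X_j$ has at most $t$ columns, so does $L_j$. The matrix $O_j$ is orthonormal, and
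\begin{equation}\label{eq:rowspace}
 \widetilde A_j(I-O_jO_j\T)=0 .
\end{equation}

\paragraph{Computational cost.}
The first pass makes $dnt+dn(3t+1)^{d-1}$ real measurements, and the second makes at most $dn(t^{d-1}+t+s)+s_0$. Forming each $M_{jk}$ costs $O(n^d)$. The matrices $\Pi_k$ and $K_j$ are applied in factored form, and $L_j$ is computed from $X_j\T\widetilde A_j(I-K_jK_j\T)$, which has at most $t$ rows. These steps and the products with $L_j$ cost $O_d(n^dr)$. The CountSketches cost $O_d(n^d+ns+s_0)$, and each SVD of $B_j$ costs $O(n^2(t^{d-1}+t+s))$. This gives the counts in Theorem~\ref{thm:twopass}.

\paragraph{Relation to existing sketches.}
The measurements in line~2 are the leave-one-out sketches of~\cite{HINRS}, and the oblique projectors $\Pi_j$ are those of streaming and Nystr\"om recovery~\cite{SGLTU,BR}. Line~4 combines them as a Boolean sum, a device from blending interpolation~\cite{Gor}. Treating a subspace exactly and sketching the remainder is the variance reduction used in Hutch++~\cite{MMMW}. Line~1 is motivated by an observation behind Flanders' theorem~\cite{Fla}: if $M$ has maximal rank in a space of matrices, then every matrix in the space maps $\ker M$ into $\range(M)$. Lemma~\ref{lem:slice} is a quantitative form of it. Its proof uses Gaussian integration by parts for resolvents, as in~\cite{HT}, and a comparison of expected residual projectors with resolvents, in the spirit of~\cite{DLLM}.

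\subsection{Projection error}

\begin{theorem}\label{thm:excess}
The quantities~\eqref{eq:excess} produced by Algorithm~\ref{alg:two} satisfy $\E\sum_{j=0}^de_j\le\delta\omega^2$.
\end{theorem}

We need two lemmas. The first shows that one random combination of slices finds subspaces whose overlap is within a constant of the minimum in~\eqref{eq:omega}.

\begin{lemma}\label{lem:slice}
Let $T_1,\ldots,T_c\in\R^{n\times n}$, let $V,V'$ be real projectors of rank at most $r$, and put $\rho^2=\sum_i\norm{V^\perp T_iV'^\perp}^2$. Let $g\in\mathbb C^c$ and $\Omega,\Omega'\in\mathbb C^{n\times(4r+1)}$ be independent and standard complex Gaussian, and put $M=\sum_ig_iT_i$. The projectors $P,P'$ onto $\range(M\Omega)$ and $\range(M^*\Omega')$ satisfy
\[
 \E\sum_i\norm{P^\perp T_iP'^\perp}^2\le22\rho^2 .
\]
\end{lemma}

\begin{proof}
Fix $\lambda>\rho^2/(2r)$, and define
\[
 W=\lambda(\lambda I+MM^*)^{-1},\qquad W'=\lambda(\lambda I+M^*M)^{-1},\qquad
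 \Phi=\sum_i\tr(T_i^*WT_iW').
\]
Each term of $\Phi$ is nonnegative. The matrix $M-V^\perp MV'^\perp=VM+V^\perp MV'$ has rank at most $2r$, so
\begin{equation}\label{eq:y}
 \tau_{2r+1}^2(M)\le2r\lambda y,\qquad\text{where}\quad y=\frac{\norm{V^\perp MV'^\perp}^2}{2r\lambda}.
\end{equation}

We first compare $P^\perp$ with $W$. Condition on $M$, and use its singular bases, so that $M=\diag(\sigma_1,\ldots,\sigma_n)$ and $\Omega$ is still standard Gaussian. Changing the signs of rows of $\Omega$ conjugates $P$ by the same sign matrix. Hence $\E[P^\perp\mid M]$ is diagonal. Its $i$th entry is the mean squared distance from the $i$th coordinate vector $f_i$ to $\range(M\Omega)$, and is at most one. Suppose $\sigma_i>0$. Let $\mathcal I$ consist of $i$ and the indices up to $\min\{2r,n\}$, and let $\Omega_{\mathcal I}$ contain the corresponding rows of $\Omega$. For $z=\Omega_{\mathcal I}^\dagger(f_i)_{\mathcal I}/\sigma_i$, the vectors $M\Omega z$ and $f_i$ agree on $\mathcal I$. The other rows of $\Omega$ are independent of $z$. By~\eqref{eq:wishart} and~\eqref{eq:y},
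\[
 \E\bigl[\norm{f_i-M\Omega z}^2\mid M\bigr]
 =\frac{\sum_{k\notin\mathcal I}\sigma_k^2}{(4r+1-|\mathcal I|)\sigma_i^2}\le\frac{\lambda y}{\sigma_i^2}.
\]
Since $\min\{1,\lambda y/\sigma_i^2\}\le(1+y)\lambda/(\lambda+\sigma_i^2)$, we obtain $\E[P^\perp\mid M]\preceq(1+y)W$. Likewise $\E[P'^\perp\mid M]\preceq(1+y)W'$. The two projectors are independent given $M$, so
\begin{equation}\label{eq:toPhi}
 \E\sum_i\norm{P^\perp T_iP'^\perp}^2=\E\sum_i\tr(T_i^*P^\perp T_iP'^\perp)\le\E\bigl[(1+y)^2\Phi\bigr].
\end{equation}

Next we compute $\E\Phi$. We have $\lambda\tr(I-W)=\tr(M^*WM)=\sum_i\bar g_i\tr(T_i^*WM)$. Complex Gaussian integration by parts reads $\E[\bar g_if]=\E[\partial f/\partial g_i]$, where the Wirtinger derivative holds $\bar g$, and hence $M^*$, fixed. It applies because $WM$ and its first derivatives are bounded. Here
\[
 \frac{\partial(WM)}{\partial g_i}=WT_i-\lambda^{-1}WT_iM^*WM=WT_iW'.
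\]
Thus $\E\Phi=\lambda\,\E\tr(I-W)$. Also $\tr(I-W)=\sum_k\sigma_k^2/(\lambda+\sigma_k^2)\le2r+\tau_{2r+1}^2(M)/\lambda$. With~\eqref{eq:y}, this gives
\begin{equation}\label{eq:stein}
 \E\Phi\le2r\lambda+\sum_i\norm{V^\perp T_iV'^\perp}^2 .
\end{equation}
This inequality holds for every family of slices and every $\lambda>0$.

It remains to handle the weight in~\eqref{eq:toPhi}. An orthogonal recombination of the slices changes neither the law of $M$ nor $y$ and $\Phi$ as functions of $M$. We may therefore assume that the matrices $V^\perp T_iV'^\perp$ are mutually orthogonal. Then $y=\sum_i\theta_i|g_i|^2$ with $\theta_i\ge0$ and $\sum_i\theta_i\le1$. Multiplying the density of $g$ by $e^{y/2}$ gives $\prod_iv_i$ times the density of independent complex Gaussians with variances $v_i=(1-\theta_i/2)^{-1}$. Here $1\le v_i\le2$ and $\prod_iv_i\le2$. Under the new law, $M$ is a standard combination of the slices $\sqrt{v_i}\,T_i$. Replacing $T_i$ by these slices in the definition of $\Phi$ can only increase it. Applying~\eqref{eq:stein} to them gives
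\[
 \E[e^{y/2}\Phi]\le2(2r\lambda+2\rho^2).
\]
Finally, $(1+y)^2\le16e^{-3/2}e^{y/2}\le3.6\,e^{y/2}$ for $y\ge0$. Substituting in~\eqref{eq:toPhi} and letting $\lambda\downarrow\rho^2/(2r)$ gives the bound $21.6\rho^2$.
\end{proof}

The second lemma shows that the error of $\widetilde\A$ depends only on the energy outside the subspaces in at least two modes.

\begin{lemma}\label{lem:boolean}
Fix the projectors $P_j$ of Algorithm~\ref{alg:two} and the resulting blocks~\eqref{eq:blocks}. With expectation over $\Psi_1,\ldots,\Psi_d$,
\[
 \E\norm{\A-\widetilde\A}^2\le\frac94\sum_{|J|\ge2}\norm{\A_{[J]}}^2 .
\]
\end{lemma}

\begin{proof}
Almost surely $\Pi_j=P_j+Z_j$, where $Z_j=X_j(\Psi_jX_j)^\dagger\Psi_jP_j^\perp$. The matrices $\Psi_jX_j$ and $\Psi_jP_j^\perp$ are independent, so $Z_j$ and $-Z_j$ have the same law. If $X_j$ has $t_j\le t$ columns, \eqref{eq:wishart} gives
\begin{equation}\label{eq:Z}
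 \E Z_j\T Z_j=\frac{t_j}{3t-t_j}P_j^\perp\preceq\frac12P_j^\perp .
\end{equation}
Write $Z_{\mathcal I}$ for the operator that applies $Z_k$ in every mode $k\in\mathcal I$. On $\A_{[J]}$, the matrix $\Pi_k$ acts as $Z_k$ if $k\in J$ and as the identity otherwise. The linear map in line~4 therefore sends $\A_{[J]}$ to
\[
 \sum_{j\in J}Z_{J\setminus\{j\}}\A_{[J]}-(|J|-1)Z_J\A_{[J]} .
\]
This equals $\A_{[J]}$ when $|J|\le1$. Consequently,
\[
 \A-\widetilde\A=\sum_{|J|\ge2}\Bigl(\A_{[J]}-\sum_{j\in J}Z_{J\setminus\{j\}}\A_{[J]}+(|J|-1)Z_J\A_{[J]}\Bigr).
\]
Each term is a multiple of some $Z_{\mathcal I}\A_{[J]}$, has pattern $J\setminus\mathcal I$, and belongs to a different pair $(\mathcal I,J)$. If two terms have different sets $\mathcal I$, changing the sign of one $Z_k$ shows that their inner product has mean zero. If they have the same $\mathcal I$, their patterns differ and they are orthogonal. By independence and~\eqref{eq:Z}, $\E\norm{Z_{\mathcal I}\A_{[J]}}^2\le2^{-|\mathcal I|}\norm{\A_{[J]}}^2$. A block with $|J|=p\ge2$ thus receives weight at most
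\[
 1+p\,2^{1-p}+(p-1)^22^{-p}=1+\frac{p^2+1}{2^p}\le\frac94 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
For $j<k$, apply Lemma~\ref{lem:slice} to the slices of $\A$ in modes $j,k$, with $V,V'$ attaining $\rho_{jk}$. The complex spans of $X_j$ and $X_k$ contain $\range(Y_{jk})$ and $\range(Y_{kj})$, respectively. Hence $\E\norm{\A\times_jP_j^\perp\times_kP_k^\perp}^2\le22\rho_{jk}^2$. Every pattern with $|J|\ge2$ contains a pair, so Lemma~\ref{lem:boolean} gives
\begin{equation}\label{eq:aux}
 \E\norm{\A-\widetilde\A}^2\le\frac94\cdot22\sum_{j<k}\rho_{jk}^2\le25d\,\omega^2 .
\end{equation}

Condition on the first pass, and put $F_j=A_j(I-O_jO_j\T)$. By~\eqref{eq:rowspace}, $\norm{F_j}\le\norm{\A-\widetilde\A}$. Moreover,
\[
 \Xi_j:=B_jB_j\T-A_jA_j\T=F_j(S\T S-I)F_j\T .
\]
Let $Q=U_jU_j\T$, and let $Q_*$ be a best rank-$r$ left projector for $A_j$. Since $Q$ is optimal for $B_j$,
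\[
 e_j=\tr\bigl((Q_*-Q)(B_jB_j\T-\Xi_j)\bigr)\le\norm{Q_*-Q}\,\norm{\Xi_j}\le\sqrt{2r}\,\norm{\Xi_j}.
\]
By~\eqref{eq:count} and Jensen's inequality, the conditional mean of $e_j$ is at most $2\sqrt{r/s}\,\norm{\A-\widetilde\A}^2$. For the core,
\[
 e_0=\bigl\lVert(\textstyle\bigotimes_jU_j)\T(S_0\T S_0-I)\vect(\A-\widetilde\A)\bigr\rVert^2 .
\]
The factors are independent of $S_0$, so~\eqref{eq:count} bounds the conditional mean of $e_0$ by $2r^d\norm{\A-\widetilde\A}^2/s_0$. Combining these estimates with~\eqref{eq:aux} and~\eqref{eq:params},
\[
 \E\sum_{j=0}^de_j\le25d\Bigl(2d\sqrt{r/s}+\frac{2r^d}{s_0}\Bigr)\omega^2\le\delta\omega^2 .\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that neither the number of passes nor the order of the number of measurements in Theorem~\ref{thm:twopass} can be reduced, for fixed $d$ and $\delta$. Computation is unrestricted in this section.

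\begin{theorem}\label{thm:lower}
Consider the Tucker format with $d\ge3$, mode size $n$ and rank $2\le r\le n/2$. Suppose that an algorithm succeeds with probability at least $p_0>0$ on every input.
\begin{enumerate}
\item[(a)] If success means returning $\widehat\A$ of multilinear rank at most $(r,\ldots,r)$ that satisfies~\eqref{eq:classical}, the algorithm needs more than $nr^{d-1}/8$ measurements, with any number of passes.
\item[(b)] If it solves the same problem in one pass, it needs $n^d$ measurements.
\item[(c)] If success means returning an exact dominant $r$-dimensional left singular subspace of $A_1$, it needs more than $n^d/8$ measurements, with any number of passes.
\end{enumerate}
\end{theorem}

A product of $A_1$ or $A_1\T$ with a vector supplies at most $n^{d-1}$ measurements. By part~(c), a method that recovers the exact factors from such products needs more than $n/8$ of them. For matrix--vector products, bounds of this order are known~\cite{Zhang}. For general measurements, Kacham and Woodruff~\cite{KW} prove tradeoffs between batch size and the number of rounds in approximate matrix recovery. We need a bound for exact recovery that is independent of the number of rounds.

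\subsection{Any number of passes}

\begin{lemma}\label{lem:adaptive}
Let $2\le a\le b$, and let $H\in\R^{a\times b}$ be standard Gaussian, with leading left and right singular vectors $u,v$. Suppose that an algorithm makes $m\le ab/8$ adaptive measurements of $H$ and returns subspaces of $\R^a$ and $\R^b$ of dimensions at most $a/2$ and $b/2$. Almost surely, the first does not contain $u$ and the second does not contain $v$.
\end{lemma}

\begin{proof}
On the open set $\mathscr O$ where $\sigma_1>\sigma_2$, the vectors $u,v$ can be chosen locally as real analytic functions of the matrix. For a subspace $\mathscr V\subset\R^{a\times b}$ of dimension at most $m$, define
\[
 \mathscr Z(\mathscr V)=\operatorname{span}\bigl\{x\in\R^a:\ \dim\{y:xy\T\in\mathscr V\}\ge b/2\bigr\}.
\]
Linearly independent vectors $x$ give independent subspaces of $\mathscr V$. Hence $\dim\mathscr Z(\mathscr V)\le2m/b\le a/4$.

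Let $\mathscr L$ be a translate of $\mathscr V^\perp$, and let $\mathscr N\subset\mathscr L\cap\mathscr O$ be relatively open. We claim the following. If, throughout $\mathscr N$, either $u$ lies in a fixed subspace of dimension at most $a/2$ or $v$ lies in a fixed subspace of dimension at most $b/2$, then $u\in\mathscr Z(\mathscr V)$ throughout $\mathscr N$.

Suppose first that $u\in\mathscr X$ on $\mathscr N$, with $k=\dim\mathscr X\le a/2$. Let $\mathscr D$ consist of the matrices in $\mathscr V^\perp$ whose columns are orthogonal to $\mathscr X$. Take $H\in\mathscr N$, $D\in\mathscr D$ and a small $z\ne0$. The leading left vector of $H+zD$ lies in $\mathscr X$, where $(H+zD)\T x=H\T x$. So $H+zD$ has the same leading singular triple as $H$, which forces $Dv=0$. Thus $v$ lies in the fixed space $\mathscr Y=\bigcap_{D\in\mathscr D}\ker D$. From
\[
 (a-k)b-m\le\dim\mathscr D\le(a-k)(b-\dim\mathscr Y)
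\]
we get $\dim\mathscr Y\le2m/a\le b/4$. The transposed argument shows that confining $v$ to dimension $b/2$ confines $u$ to dimension $a/4$. Under either hypothesis, therefore, $u\in\mathscr X$ and $v\in\mathscr Y$ on $\mathscr N$ for some fixed spaces with $\dim\mathscr X\le a/4$ and $\dim\mathscr Y\le b/4$.

Now differentiate $H\T u=\sigma_1v$ in any direction $D\in\mathscr V^\perp$. This gives $D\T u\in\mathscr Y+H\T\mathscr X$, a space of dimension at most $b/2$ that does not depend on $D$. For $y$ orthogonal to this space, $uy\T$ is orthogonal to every $D\in\mathscr V^\perp$, so $uy\T\in\mathscr V$. This proves the claim.

The zero set of a real analytic function on a ball is either the whole ball or a null set. Covering $\mathscr L\cap\mathscr O$ by countably many balls, we deduce the following for fixed subspaces $\mathscr X,\mathscr Y$ of dimensions at most $a/2$ and $b/2$:
\begin{equation}\label{eq:ae}
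 u\in\mathscr X\ \text{ or }\ v\in\mathscr Y\quad\Longrightarrow\quad u\in\mathscr Z(\mathscr V),
 \qquad\text{almost everywhere on }\mathscr L\cap\mathscr O .
\end{equation}

Fix the random seed, and let $\mathscr V_i$ be the span of the first $i$ measurement matrices. Given the first $i$ answers, $H$ has a Gaussian density on a translate of $\mathscr V_i^\perp$. The output is determined by all $m$ answers. If it captures $u$ or $v$, then~\eqref{eq:ae} gives $u\in\mathscr Z(\mathscr V_m)$ almost surely. But $\mathscr Z(\mathscr V_i)$ is already determined by the first $i-1$ answers. Applying~\eqref{eq:ae} with $\mathscr V=\mathscr V_{i-1}$ and $\mathscr X=\mathscr Z(\mathscr V_i)$ shows that $u\in\mathscr Z(\mathscr V_i)$ implies $u\in\mathscr Z(\mathscr V_{i-1})$ almost surely. After $m$ steps we reach $u\in\mathscr Z(\{0\})=\{0\}$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (c)]
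For~(a), fill an $n\times r\times\cdots\times r$ corner of $\A$ with independent standard Gaussians, and set the other entries to zero. Let $H\in\R^{n\times r^{d-1}}$ be the first unfolding of the corner. Then $\Tail(\A)=\tau_{r+1}^2(H)$. So~\eqref{eq:classical} forces $\widehat A_1$ to be the best rank-$r$ approximation of $A_1$, which is almost surely unique. Its column space has dimension $r\le n/2$ and contains the leading left singular vector of $H$. By Lemma~\ref{lem:adaptive}, applied to $H$ or $H\T$, an algorithm with at most $nr^{d-1}/8$ measurements succeeds with probability zero on this distribution. For~(c), fill all of $\A$ with Gaussians and take $H=A_1$.
\end{proof}

\subsection{One pass}

The hard input has a repeated singular value that is split by noise of size $\xi$. Choosing the wrong subspace costs order $\xi$, while the other modes leave room of only order $\xi^2$.

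\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Since $r^{d-1}\ge r+1$, there is a tensor supported on an $(r+1)\times r\times\cdots\times r$ corner whose first unfolding has $r+1$ orthonormal rows. Obtain $\A^0$ from it by applying independent Haar-distributed matrices from $SO(n)$ in all modes. Then $A_1^0=XY\T$, where $X$ and $Y$ are the rotated copies of fixed orthonormal matrices with $r+1$ columns. Let $\mathcal E$ be an independent standard Gaussian tensor, and take
\[
 \A=\A^0+\xi\mathcal E,\qquad W=X\T E_1Y+Y\T E_1\T X,\qquad\xi>0 .
\]
The symmetric matrix $W$ is independent of the rotations. Its law is orthogonally invariant, and its eigenvalues are almost surely distinct. Let $w$ be a unit eigenvector for its smallest eigenvalue, and put $Q_0=X(I-ww\T)X\T$.

We first show that success nearly determines $Q_0$. We have
\[
 A_1A_1\T=XX\T+\xi(E_1YX\T+XY\T E_1\T)+O(\xi^2),
\]
and $W$ is the compression of the first-order term to $\range(X)$. By first-order perturbation theory for a repeated eigenvalue, the leading $r+1$ eigenvalues are $1+\xi\lambda_i(W)+O(\xi^2)$, and the leading rank-$r$ spectral projector $Q_\xi$ tends to $Q_0$ as $\xi\downarrow0$. In particular, the gap $\gamma_\xi$ between eigenvalues $r$ and $r+1$ is asymptotic to a positive multiple of $\xi$. For $j\ge2$, the matrix $A_j^0$ has rank at most $r$, so $\tau_{r+1}^2(A_j)\le\xi^2\norm{\mathcal E}^2$. Let $Q$ be a rank-$r$ projector, chosen from the output, whose range contains that of $\widehat A_1$. If~\eqref{eq:classical} holds, then
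\[
 \frac{\gamma_\xi}2\norm{Q-Q_\xi}^2=\gamma_\xi\bigl(r-\tr(QQ_\xi)\bigr)
 \le\tr\bigl((Q_\xi-Q)A_1A_1\T\bigr)\le(d-1)\xi^2\norm{\mathcal E}^2 .
\]
Hence success implies $\norm{Q-Q_0}\le h_\xi$, where $h_\xi$ depends only on $\xi,\A^0,\mathcal E$ and tends to zero almost surely.

Now suppose that the algorithm makes fewer than $n^d$ measurements in one pass. They span a proper subspace $\mathscr V$ determined by the random seed. Let $\mathscr F$ consist of the seed, the rotations and the projection of $\mathcal E$ onto $\mathscr V$. This information determines the output for every $\xi$. We show that the conditional law of $Q_0$ given $\mathscr F$ almost surely has no atoms.

Choose a nonzero tensor $\mathcal Z\perp\mathscr V$ as a function of the seed, and put $D=X\T Z_1Y+Y\T Z_1\T X$. The entry $D_{12}$ is the inner product of $\mathcal Z$ with a rotated copy of a fixed nonzero tensor. It is an analytic function on the connected group $SO(n)^d$. It is not identically zero: $SO(n)$ spans $\R^{n\times n}$ for $n\ge3$, so the Kronecker products of rotations span all linear maps on tensors. Thus $D_{12}\ne0$ almost surely, and $D$ is not a multiple of the identity.

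Given $\mathscr F$, the matrix $W$ has a Gaussian density on an affine space that has $D$ among its directions. Suppose that $ww\T$ has an atom $w_0w_0\T$. The linear condition that $w_0$ be an eigenvector then holds on a subset of positive measure, and hence on the whole affine space. So $w_0$ is an eigenvector of both $W$ and $D$. However, each eigenvector of $W$ is uniformly distributed and independent of $D$, while the eigenvectors of $D$ lie in finitely many proper subspaces. This event has probability zero.

Let $\pi(\varepsilon)$ be the supremum of the conditional probabilities that $Q_0$ lies in a ball of radius $\varepsilon$. An atomless probability measure on a compact set has $\pi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. By bounded convergence, $\E\pi(\varepsilon)\to0$. The success probability on our random input is at most
\[
 \E\pi(\varepsilon)+\Pr\{h_\xi>\varepsilon\}.
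\]
Choosing first $\varepsilon$ and then $\xi$ makes this smaller than $p_0$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

The classical tail-energy bound is cheaper to attain than the singular subspaces from which it is usually derived. In the Tucker format it can be attained deterministically and stably at the order of the cost of forming the core, and the same argument applies to every tree format. With linear access to a tensor of fixed order, the bound needs $n^d$ measurements in one pass and $\Theta(nr^{d-1})$ in two or more. The constant in our two-pass count grows like $d^{O(d)}$. We leave open whether it can be made polynomial in $d$, and what the optimal count is for other tree formats.

\appendix
\section{Rounding errors in Algorithm~\ref{alg:main}}\label{app:round}

We use the standard floating-point model with unit roundoff $u$ and no overflow or underflow~\cite{Hig}. As in~\cite[Appendix~A]{CY}, SVDs are backward stable. That is, the computed singular values of $C$ are those of some $C+E$ with $\norm E=O(u)\norm C$, and the computed singular vectors are within $O(u)$ of exact ones of $C+E$. Constants depend only on the dimensions and ranks, and $u$ is assumed small in terms of these.

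\begin{proposition}\label{prop:round}
The tensor represented by the computed factors and core of Algorithm~\ref{alg:main} satisfies
\[
 \norm{\A-\widehat\A}\le\Tail(\A)^{1/2}+O(u)\norm\A .
\]
\end{proposition}

Squaring gives $(1+\sqrt u)\Tail(\A)+O(u^{3/2})\norm\A^2$, with every operation in precision $u$. For comparison, the mixed-precision bound of~\cite{CY} has an additive term of order $u$ and assumes a separation between the target singular value and a threshold.

\begin{proof}
Consider a call to Algorithm~\ref{alg:slice}. Pad all matrices with zero columns to a common width $b'$, and put $\operatorname{dist}(X,Y)=\min_O\norm{X-YO}$ over orthogonal $O$. This distance satisfies the triangle inequality and vanishes when $XX\T=YY\T$.

The $k$th update of a slice uses the exact singular values of some $C+E$. The formula $\sqrt{(\sigma_i-\sigma_\ell)(\sigma_i+\sigma_\ell)}$ is evaluated with relative error $O(u)$. So the computed result $B^{[k]}$ is within $O(u)\norm C$ of the exact update $B'$ of $C+E$. Write $(C+E)(C+E)\T=B'(B')\T+R_kR_k\T$, where $R_kR_k\T$ is the matrix subtracted by that exact update. Let $X^{[k]}$ consist of $B^{[k]}$, $R_1,\ldots,R_k$ and the unread columns. Then $X^{[0]}=T_i$ and
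\[
 \operatorname{dist}(X^{[k-1]},X^{[k]})=O(u)\norm{X^{[k-1]}} .
\]
The returned factor is within $O(u)$ of an exact dominant basis $U$ of a matrix $[\bar B_1,\ldots,\bar B_c]$ that is within $O(u)\norm B$ of $B$. Summing the distances gives a tensor $\bar{\mathcal T}\in\R^{a\times b'\times c}$, within $O(u)\norm{\mathcal T}$ of the padded $\mathcal T$, whose slices satisfy $\bar T_i\bar T_i\T=\bar B_i\bar B_i\T+D_i$. Here $D_i$ is the sum of the matrices $R_kR_k\T$ for slice $i$, so~\eqref{eq:fd} holds exactly. Theorem~\ref{thm:step} therefore applies to $\bar{\mathcal T}$ and $U$. Projection error norms and the functions $\tau_k$ are $1$-Lipschitz and unchanged by padding. Hence the square root of~\eqref{eq:step} holds for $\mathcal T$ and $U$ up to an additive $O(u)\norm{\mathcal T}$.

Now let $\A^{(j)}$ be the computed tensors, and let $U_j$ be the exactly orthonormal factors just described. Define $\eta_j$ and $\Lambda_j$ from these as in~\eqref{eq:losses} and~\eqref{eq:potential}. Each computed contraction differs from the exact product with $U_j\T$ by $O(u)\norm\A$. The estimate above, \eqref{eq:mono} and backward stability of the last SVD give $\Lambda_j\le\Lambda_{j-1}+O(u)\norm\A$ for every $j$. Up to $O(u)\norm\A$, the difference $\A-\widehat\A$ is a sum of mutually orthogonal tensors with norms $\eta_1,\ldots,\eta_q$. Thus $\norm{\A-\widehat\A}\le\Lambda_q+O(u)\norm\A\le\Lambda_0+O(u)\norm\A$.
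\end{proof}

\end{document}
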